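# Inverse Reinforcement Learning with Many Agents: Nash Experts Are Easy, Correlated Experts Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multi-agent inverse reinforcement learning* asks which rewards make the observed behavior of $n$ players an equilibrium of a Markov game. Many rewards do, so the natural target is the whole *feasible reward set*. Its minimax sample complexity is known for one agent and for two players in a one-shot game. The existing analysis of Markov games samples every joint action, at a cost exponential in $n$. We determine when this *curse of multiagents* is unavoidable with a generative model. For Nash experts it is avoidable, and the minimax sample complexity is, up to universal constants,
$$\frac{H^3SA_\Sigma(S+L)}{\epsilon^2}+\frac{HSL}{\pi_{\min}},\qquad L=\log\frac{HSA_\Sigma}{\delta}.$$
Here $H$ is the horizon, $S$ the number of states, $A_\Sigma$ the *sum* of the players' numbers of actions, $\epsilon$ the accuracy, $\delta$ the failure probability, and $\pi_{\min}$ a lower bound on positive action probabilities. The same rate holds for general-sum, zero-sum, common-reward and team games. For experts in a correlated or coarse correlated equilibrium, no algorithm can estimate the set. Allowing the coarse equilibrium a slack $\alpha$ restores learnability, but the cost then grows as the *product* of the numbers of actions divided by $\alpha^2\epsilon^2$. We determine this rate up to one logarithmic term.

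## 1 Introduction

*Inverse reinforcement learning* (IRL) explains observed behavior by a reward for which that behavior is optimal (Ng & Russell, 2000). When several agents interact, as firms in a market do, equilibrium takes the place of optimality. One observes $n$ experts playing a Markov game and asks which rewards make their play a Nash or a correlated equilibrium.

The answer is not unique. For one agent, Metelli, Lazzati and Restelli (2023) address this by estimating the entire *feasible reward set* in Hausdorff distance. They carry a feasible reward from one model to a nearby one while holding its value function fixed, and then rescale it to restore its range. This shows that the set is Lipschitz in the model and leads to the minimax rate. They also show that equality constraints on the reward can destroy the Lipschitz property.

Games, which that paper does not consider, add three difficulties. The number of joint actions is exponential in $n$. The rewards of different players are often tied together. Finally, the experts' actions may be correlated. Freihaut & Ramponi (2025) study feasible rewards in Markov games, with a sample bound proportional to the number of joint actions. Barbara et al. (2026) obtain minimax rates for two players, one stage and Nash play. To our knowledge, the following question has remained open:

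> *What is the sample complexity of estimating the feasible reward set of an $n$-player Markov game, and must it be exponential in $n$?*

In the forward problem, approximate Nash equilibria need exponentially many queries (Rubinstein, 2016), while coarse correlated equilibria need polynomially many (Song et al., 2022; Li et al., 2022). We show that the inverse problem reverses this order.

**Contributions**

- We prove that the feasible set of Nash experts is Lipschitz in a polynomial-size summary of the game. The constant does not depend on $n$, even when all players share one reward. For correlated experts the set is discontinuous (Section 3).
- We formulate the PAC requirement for both kinds of experts (Section 4) and prove lower bounds for adaptive algorithms with arbitrary outputs. These include impossibility for exact correlated equilibria and an exponential bound for approximate coarse correlated equilibria (Section 5).
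- We give an algorithm, `UD-IRL`, that matches the Nash bound up to constants and the correlated bound up to one logarithmic term (Section 6).

Appendices A and B contain the full proofs.

## 2 Preliminaries

**Mathematical Background** We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $\otimes$ for products of measures or vectors. The Hausdorff distance induced by the supremum norm is
$$\mathcal H(\mathcal X,\mathcal Y)=\max\Big\{\sup_{x\in\mathcal X}\inf_{y\in\mathcal Y}\|x-y\|_\infty,\ \sup_{y\in\mathcal Y}\inf_{x\in\mathcal X}\|x-y\|_\infty\Big\}.$$
The symbols $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve universal constants only.

**Markov Games without Reward** There are $S$ states, $H$ stages and $n$ players. Player $i$ has $A_i\ge2$ actions, and we set $A_\Sigma=\sum_iA_i$ and $A_\Pi=\prod_iA_i$. A joint action $a=(a_i,a_{-i})$ in state $s$ at stage $h$ leads to a state drawn from $p_h(\cdot|s,a)$. The experts draw their joint action from $\pi_h(\cdot|s)$.

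A *reward* is a family $r=(r_{i,h}(s,a))$ with values in $[-1,1]$. A *team structure* partitions the players into teams whose members have equal rewards. With at least two teams, it may also require the team rewards to sum to zero. General-sum, zero-sum and common-reward games are special cases.

**Value Functions and Equilibria** We usually fix $(s,h)$ and omit it. Then $\pi_i$ and $\pi_{-i}$ are marginals of $\pi$, and $V_i'=V_{i,h+1}$ is the vector of next-stage values, with $V_{i,H+1}=0$. Define
$$Q_i(a)=r_i(a)+\langle p(\cdot|a),V_i'\rangle,\qquad V_i=\langle\pi,Q_i\rangle,\qquad U_i(b)=\langle\pi_{-i},Q_i(b,\cdot)\rangle .$$
The *gain* of player $i$ from deviating once to action $b$ is $U_i(b)-V_i$. If no gain is positive at any $(s,h)$, then $\pi$ is a Markov perfect *coarse correlated equilibrium* (CCE). If each $\pi_h(\cdot|s)$ is also a product measure, it is a Markov perfect *Nash equilibrium*. For product measures, the condition is equivalent to $\operatorname{supp}\pi_i\subseteq\arg\max U_i$ for all $i$.

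**Multi-Agent Inverse Reinforcement Learning** For a product policy and a team structure, $\mathcal R^{\rm NE}$ is the set of rewards that obey the structure and make $\pi$ a Nash equilibrium. For an arbitrary policy and a *slack* $\alpha\ge0$, $\mathcal R_\alpha$ is the set of general-sum rewards for which every gain is at most $\alpha$.

## 3 Lipschitz Framework for Multi-Agent IRL

Estimating all of $p$ would take $A_\Pi$ queries per state and stage, so we measure regularity with respect to a smaller object.

A *summary* $\sigma$ consists, for each $(s,h)$, of a distribution $\pi$ on joint actions and probability vectors $q$ and $q_{i,b}$ on states. It assigns to a reward the values
$$V_i=\langle\pi,r_i\rangle+\langle q,V_i'\rangle,\qquad U_i(b)=\langle\pi_{-i},r_i(b,\cdot)\rangle+\langle q_{i,b},V_i'\rangle. \tag{1}$$
These are linear in $r$, and $\|V_i'\|_\infty\le H$. For a signed measure $\mu$ on joint actions, write $\mu p=\sum_a\mu(a)p(\cdot|a)$. The *true summary* has $q=\pi p$ and $q_{i,b}=(\delta_b\otimes\pi_{-i})p$, and it reproduces the values of Section 2.

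For product $\pi$, let $\mathcal R^{\rm NE}(\sigma)$ be the set of rewards that obey the team structure and satisfy $\operatorname{supp}\pi_i\subseteq\arg\max U_i$ everywhere.

For correlated $\pi$, put $\nu_i=\pi_i\otimes\pi_{-i}-\pi$. The summary then also contains vectors $z_i\in\mathbb R^S$, whose true values are $\nu_ip$. Let $\mathcal R_\alpha(\sigma)$ be the set of rewards satisfying, everywhere,
$$G_i(b):=U_i(b)-\langle\pi_i,U_i\rangle+\langle\nu_i,r_i\rangle+\langle z_i,V_i'\rangle\le\alpha. \tag{2}$$
For the true summary, $\langle\pi_i,U_i\rangle-V_i=\langle\nu_i,Q_i\rangle$, so $G_i(b)$ is the gain. Both definitions therefore return the true feasible sets. Both sets always contain the zero reward.

### 3.1 Lipschitz Continuous Feasible Reward Sets

Let $\sigma$ and $\hat\sigma$ be two summaries, and put $e_{i,b}=\|q_{i,b}-\hat q_{i,b}\|_1$.

**Theorem 3.1 (Lipschitz Continuity, Nash Experts).** *Suppose that, at every $(s,h)$, $\pi$ and $\hat\pi$ are product measures with the same support, and that each of*
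$$\Big(\sum_i\big\|\sqrt{\pi_i}-\sqrt{\hat\pi_i}\big\|_2^2\Big)^{1/2},\quad H\|q-\hat q\|_1,\quad H\max_{i,b}e_{i,b},\quad H\Big(\sum_{i,b}(\pi_i(b)+\hat\pi_i(b))e_{i,b}^2\Big)^{1/2}$$
*is at most $\rho$. Then $\mathcal H(\mathcal R^{\rm NE}(\sigma),\mathcal R^{\rm NE}(\hat\sigma))\le800\rho$ for every team structure.*

In a general-sum game, one can repair each player's incentives by adding a function of her own action to her reward. With a shared reward these corrections accumulate, which would cost a factor $n$ in distance. The proof instead finds a single function of size $O(\rho)$ whose conditional means supply all the corrections at once.

**Theorem 3.2 (Lipschitz Continuity, Correlated Experts with Slack).** *Let $\alpha\in(0,1]$. Suppose that, for all $s,h,i,b$:*

- *(a) $H\|q-\hat q\|_1\le\rho$ and $He_{i,b}\le\rho$;*
- *(b) $\|\pi-\hat\pi\|_1\le\alpha\rho$ and $H\|\sum_{b'}(\pi_i-\hat\pi_i)(b')\,q_{i,b'}\|_1\le\alpha\rho$, and the latter also holds with $\hat q_{i,b'}$;*
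- *(c) $H\|z_i-\hat z_i\|_1\le\rho\,(\alpha+\min\{\|\nu_i\|_1,\|\hat\nu_i\|_1\})$.*

*Then $\mathcal H(\mathcal R_\alpha(\sigma),\mathcal R_\alpha(\hat\sigma))\le20\rho$.*

### 3.2 Non-Lipschitz Continuous Feasible Reward Sets

Without slack, an arbitrarily small correlation can change the feasible set by a constant.

**Example 3.3 (Vanishing correlation).** Let $S=H=1$, with two players whose actions are $\pm1$. Put $\chi(a)=a_1a_2$ and $\pi^\gamma(a)=(1-\gamma\chi(a))/4$.

At $\gamma=0$, the reward $(r_1,r_2)=(\chi,0)$ makes $\pi^0$ a Nash equilibrium. At $\gamma>0$, averaging the two gains of player 1 shows that every feasible $r'$ satisfies $\gamma\langle\chi,r_1'\rangle\le0$. Some entry then has $\chi(a)r_1'(a)\le0$, so $\|r_1'-\chi\|_\infty\ge1$. The two sets $\mathcal R_0$ are thus at distance at least $1$ for every $\gamma\in(0,1]$.

The same holds for correlated equilibria, because every Nash equilibrium is correlated and every correlated equilibrium is coarse. The example embeds in any larger game: make all states absorbing, let additional players use a fixed action, and give additional actions zero probability and zero reward.

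This effect also explains our definitions for summaries. Imposing $U_i(b)\le V_i$ on an estimated product summary would imply $\langle\sum_b\hat\pi_i(b)\hat q_{i,b}-\hat q,V_i'\rangle\le0$. That spurious constraint does not weaken as the estimation error shrinks.

## 4 PAC Framework for Multi-Agent IRL with a Generative Model

The learner knows neither $p$ nor $\pi$. A query $(s,a,h)$ returns a next state from $p_h(\cdot|s,a)$ and an independent joint action from $\pi_h(\cdot|s)$. An algorithm queries adaptively, stops after an almost surely finite number $\tau$ of queries, and returns any nonempty set $\widehat{\mathcal R}$. We consider two problems.

- **NE-IRL.** The policy is a product, and every $\pi_i(b)$ lies in $\{0\}\cup[\pi_{\min},1]$. The constant $\pi_{\min}>0$ and the team structure are known. The target is $\mathcal R=\mathcal R^{\rm NE}$.
- **CCE-IRL.** The policy is arbitrary and the slack $\alpha$ is known. The target is $\mathcal R=\mathcal R_\alpha$.

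**Definition 4.1.** An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance, $\mathcal H(\mathcal R,\widehat{\mathcal R})\le\epsilon$ with probability at least $1-\delta$.

We abbreviate
$$L=\log\frac{HSA_\Sigma}{\delta},\qquad \Gamma=\frac{H^3SA_\Sigma(S+L)}{\epsilon^2},\qquad S_\wedge=\min\{S,A_\Pi\}.$$

## 5 Lower Bounds

We first state the bounds and then describe the instances behind them.

### 5.1 Main Results

**Theorem 5.1 (Lower Bound for NE-IRL).** *Let $S\ge4$, $H\ge2$, $\epsilon\le1/100$ and $\delta\le1/8$. For every team structure and every $(\epsilon,\delta)$-PAC algorithm, some instance has*
$$\mathbb E[\tau]=\Omega\Big(\Gamma+\frac{HSL}{\pi_{\min}}\Big).$$

**Theorem 5.2 (Lower Bound for CCE-IRL).** *Let $n\ge2$.*

1. *If $\alpha=0$ and $\epsilon,\delta<1/2$, no $(\epsilon,\delta)$-PAC algorithm exists. The same is true for the feasible set of correlated equilibria.*
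2. *Let $0<\alpha\le1/10$ and $A_\Pi\ge10$, with $S,H,\epsilon,\delta$ as in Theorem 5.1. For every $(\epsilon,\delta)$-PAC algorithm, some instance has*
$$\mathbb E[\tau]=\Omega\Big(\Gamma+\frac{HS}{\alpha^2\epsilon^2}\Big(A_\Pi+H^2\Big(S_\wedge+\log\frac{HS}\delta\Big)\Big)\Big).$$

The term $\Gamma$ comes from the transitions. The exponential term $A_\Pi$ comes from the experts' correlation, and it remains even if $p$ is known.

### 5.2 Sketch of the Proof

**Transitions** Each unilateral deviation hides a sign vector in its transition probabilities to absorbing states. Rewards collected there amplify errors by a factor of order $H$. This building block follows Metelli et al. (2023).

**Supports** Each rare action has probability $0$ or $\pi_{\min}$. Missing one changes the feasible set by a constant.

**Correlation** The joint action table is tiled with $2\times2$ copies of Example 3.3. The average gain is $\langle\nu_1,Q_1\rangle$ with $\|\nu_1\|_1=O(\alpha)$. Removing a violation of size $\alpha\epsilon$ therefore requires a reward change of order $\epsilon$.

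A single change-of-measure lemma turns each construction into a bound.

## 6 Algorithm

The algorithm samples the experts' own play together with their unilateral deviations. Put $\ell=L+\log5$ and $m=\lceil CH^2(S+\ell)/\epsilon^2\rceil$, with $C$ sufficiently large. Let
$$N=A_\Sigma m+\Big\lceil\frac{\ell}{\pi_{\min}}\Big\rceil\ \ \text{(NE-IRL)},\qquad N=m+\Big\lceil\frac{C\,(A_\Pi+H^2(S_\wedge+\ell))}{\alpha^2\epsilon^2}\Big\rceil\ \ \text{(CCE-IRL)}.$$

> **Algorithm 1: UnilateralDeviation-IRL (`UD-IRL`).** For every $(s,h)$:
>
> 1. Repeat $N$ times: draw $a\sim\pi$ and query $a$. Let $\hat q$ be the empirical law of the next states.
> 2. For every $(i,b)$, repeat $m$ times: draw a fresh $a\sim\pi$ and query $(b,a_{-i})$.
> 3. *NE-IRL.* Let $\hat\pi$ be the product of the empirical marginals of the draws in Step 1. Let $\hat q_{i,b}$ be the empirical law of the Step 2 states for $(i,b)$, pooled with the Step 1 states for which $a_i=b$.
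> 4. *CCE-IRL.* Let $\hat\pi$ be the empirical joint law of the draws in Step 1, and compute $\hat q_{i,b}$ from Step 2 alone. For each $i$, query $m$ joint actions drawn from the normalized positive part of $\hat\nu_i$ and $m$ from its normalized negative part. With $\hat q^{\pm}$ the resulting empirical laws, set $\hat z_i=\frac12\|\hat\nu_i\|_1(\hat q^+-\hat q^-)$. If $\hat\nu_i=0$, set $\hat z_i=0$.
>
> Return $\mathcal R^{\rm NE}(\hat\sigma)$ or $\mathcal R_\alpha(\hat\sigma)$, respectively.

Each draw from $\pi$ costs one query, whose next state is discarded.

### 6.1 Main Result

**Theorem 6.1 (Sample Complexity of `UD-IRL`).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. `UD-IRL` is $(\epsilon,\delta)$-PAC, and:*

- *for NE-IRL with any team structure, $\tau=O\big(\Gamma+HSL/\pi_{\min}\big)$;*
- *for CCE-IRL with $\alpha\in(0,1]$, $\tau=O\big(\Gamma+\frac{HS}{\alpha^2\epsilon^2}(A_\Pi+H^2(S_\wedge+L))\big)$.*

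The first bound matches Theorem 5.1. Although a reward has exponentially many entries, the returned set is specified by a summary of polynomial size. The second bound differs from Theorem 5.2 only in having $L$ in place of $\log(HS/\delta)$.

**Remark 6.2 (Slack without correlation).** For product policies, $\mathcal R_\alpha$ can be estimated with $O\big(\Gamma+HS(A_\Sigma L+H^2(S+L))/(\alpha\epsilon)^2\big)$ queries and no assumption on $\pi_{\min}$ (Appendix A.3). So slack alone does not cause the exponential cost. We do not claim that this last bound is optimal.

### 6.2 Sketch of the Proof

We verify the hypotheses of Section 3.1. For Nash experts, each Step 1 sample is a deviation sample for all $n$ players simultaneously. Frequent actions therefore get more accurate estimates, as the weighted condition in Theorem 3.1 requires. For correlated experts, sampling from $\hat\nu_i$ makes the transition error in $\hat z_i$ proportional to $\|\hat\nu_i\|_1$. This keeps $\alpha$ out of the term $\Gamma$.

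## 7 Related Works

**Sample Complexity for Estimating the Feasible Reward Set** The estimation problem was studied by Metelli et al. (2021) and Lindner et al. (2022). We take from Metelli et al. (2023) the Hausdorff criterion, the value-preserving repair followed by rescaling, the parameter $\pi_{\min}$, and the absorbing-state instances. For $n=1$, our rate agrees with their time-inhomogeneous rate up to logarithms.

**Inverse Problems in Games** The two closest works are Freihaut & Ramponi (2025) and Barbara et al. (2026). The former characterize feasible rewards in Markov games. Their sample bound concerns entropy-regularized games and a different error criterion, so it is not directly comparable with ours, but it pays for every joint action. The latter give minimax Hausdorff rates for exact and approximate Nash play in general-sum and zero-sum bimatrix games.

Inference from correlated or no-regret play appears in Waugh et al. (2011) and Nekipelov et al. (2015). Simulating unilateral deviations from observed policies is an established idea in the econometrics of dynamic games (Bajari et al., 2007). Example 3.3 is related to the fact that Nash equilibria lie on the boundary of the correlated equilibrium polytope (Nau et al., 2004).

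**Technical Tools** Lemma B.1 is a dual form of classical $L^1$ estimates for sums of independent variables (see Johnson & Schechtman, 1989). Lemma A.2 is a Fano-type argument in the style of Gerchinovitz et al. (2020). We prove both.

## 8 Conclusions and Open Questions

The feasible reward set of Nash experts can be estimated at a cost nearly linear in the total number of actions, and we have determined this cost up to constants. Correlation makes the exact problem unlearnable and the approximate one exponential. Several questions remain.

**Approximate Equilibria** What are the sharp rates for Nash play with slack, and for correlated play with slack when deviations may depend on the recommended action?

**Structured Correlation** Does the cost become polynomial when the experts correlate through a signal with few values?

**Trajectory Access** Which coverage of unilateral deviations can replace the generative model?

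## References

- Bajari, Benkard, Levin (2007). Estimating dynamic models of imperfect competition. *Econometrica*.
- Barbara, Poiani, Bernasconi, Celli (2026). Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397.
- Freihaut, Ramponi (2025). On feasible rewards in multi-agent inverse reinforcement learning. *NeurIPS*.
- Gerchinovitz, Ménard, Stoltz (2020). Fano's inequality for random variables. *Statistical Science*.
- Johnson, Schechtman (1989). Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Li, Chi, Wei, Chen (2022). Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*.
- Lindner, Krause, Ramponi (2022). Active exploration for inverse reinforcement learning. *NeurIPS*.
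- Metelli, Ramponi, Concetti, Restelli (2021). Provably efficient learning of transferable rewards. *ICML*.
- Metelli, Lazzati, Restelli (2023). Towards theoretical understanding of inverse reinforcement learning. *ICML*.
- Nau, Gomez Canovas, Hansen (2004). On the geometry of Nash equilibria and correlated equilibria. *International Journal of Game Theory*.
- Nekipelov, Syrgkanis, Tardos (2015). Econometrics for learning agents. *EC*.
- Ng, Russell (2000). Algorithms for inverse reinforcement learning. *ICML*.
- Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Song, Mei, Bai (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.
- Waugh, Ziebart, Bagnell (2011). Computational rationalization: the inverse equilibrium problem. *ICML*.

## Appendix A: Proofs

### A.1 Proofs of Section 3

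**Lemma A.1 (Repair).** *Let $r$ be a reward with values $V,U$ under $\sigma$. Let $F_i$ be functions of $(s,a,h)$ with $|F_i|\le\varphi$. Define*
$$g_i(b)=\langle\pi_{-i}-\hat\pi_{-i},r_i(b,\cdot)\rangle+\langle q_{i,b}-\hat q_{i,b},V_i'\rangle, \tag{3}$$
$$c_i=V_i-\langle\hat\pi,r_i+F_i\rangle-\langle\hat q,V_i'\rangle,\qquad \tilde r_i=r_i+F_i+c_i.$$
*Under $\hat\sigma$, the function $\tilde r$ has values $\hat V=V$ and*
$$\hat U_i(b)=U_i(b)+\langle\hat\pi_{-i},F_i(b,\cdot)\rangle-g_i(b)+c_i. \tag{4}$$
*If $\eta\ge2\varphi+\|\pi-\hat\pi\|_1+H\|q-\hat q\|_1$ at every $(s,h)$, then $\tilde r/(1+\eta)$ is a reward within distance $2\eta$ of $r$. If $r$ and $F$ obey a team structure, so does $\tilde r$.*

*Proof.* The choice of $c_i$ gives $\hat V=V$ by backward induction in (1), and (4) follows. Since $c_i=\langle\pi-\hat\pi,r_i\rangle+\langle q-\hat q,V_i'\rangle-\langle\hat\pi,F_i\rangle$, we have $\|\tilde r-r\|_\infty\le\eta$. Hence $\|\tilde r\|_\infty\le1+\eta$ and $\|\tilde r/(1+\eta)-r\|_\infty\le2\eta/(1+\eta)$. Finally, $c_i$ is a linear function of $(r_i,F_i)$ that is the same for all $i$, so it preserves team constraints. ∎

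The hypotheses of both theorems are symmetric in $\sigma$ and $\hat\sigma$. It therefore suffices to take $r$ feasible for $\sigma$ and find a nearby reward feasible for $\hat\sigma$.

**Proof of Theorem 3.1.** Fix $(s,h)$ and a team $I$. Write $g_i=x_i+y_i$ for the two terms in (3). Lemma B.2 gives $\|\pi-\hat\pi\|_1\le2\rho$, so $|x_i|\le2\rho$. Also $|y_i(b)|\le He_{i,b}\le\rho$.

The members of $I$ share a reward, so Lemma B.2 gives $\sum_{i\in I}\operatorname{Var}_{\hat\pi_i}(x_i)\le36\rho^2$. By hypothesis, $\sum_{i\in I}\mathbb E_{\hat\pi_i}y_i^2\le\rho^2$. The functions $g_i-\mathbb E_{\hat\pi_i}x_i$ thus satisfy the assumptions of Lemma B.1 with $\gamma=7\rho$.

That lemma yields a function $F_I$ of the team's actions, defined on the support of $\bigotimes_{i\in I}\hat\pi_i$, with $|F_I|\le84\rho$ and
$$\langle\hat\pi_{-i},F_I(b,\cdot)\rangle-g_i(b)=\kappa_i\qquad(i\in I,\ b\in\operatorname{supp}\hat\pi_i).$$
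The constants satisfy $|\kappa_i|\le87\rho$. Extend $F_I$ by $-90\rho$ off the support. For $b\notin\operatorname{supp}\hat\pi_i$, the left side is then at most $-87\rho\le\kappa_i$.

Give each member of $I$ the correction $F_i=F_I$. In the zero-sum case, order the teams cyclically and use $F_i=F_I-F_{I^+}$, where $I^+$ is the next team. The extra term does not depend on $a_i$, so it shifts $\hat U_i$ by a constant. In both cases $F$ obeys the team structure and $|F_i|\le180\rho$.

By (4), $\hat U_i-U_i$ is constant on $\operatorname{supp}\hat\pi_i=\operatorname{supp}\pi_i$ and is no larger elsewhere. Hence $\operatorname{supp}\hat\pi_i\subseteq\arg\max\hat U_i$, and rescaling preserves this. Lemma A.1 with $\eta=363\rho$ finishes the proof. ∎

**Proof of Theorem 3.2.** Here $|g_i|\le2\rho$. Set
$$F_i(a)=-\rho\operatorname{sgn}\hat\nu_i(a)+f_i(a_i),$$
with $f_i$ chosen so that $\langle\hat\pi_{-i},F_i(b,\cdot)\rangle=g_i(b)$ for all $b$. Then $|f_i|\le3\rho$, $|F_i|\le4\rho$ and $\hat U_i=U_i+c_i$.

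The measure $\hat\nu_i$ annihilates functions of $a_i$, and $\|\hat\nu_i-\nu_i\|_1\le3\|\hat\pi-\pi\|_1$. Let $\hat G_i$ denote (2) for $\tilde r$ under $\hat\sigma$. Conditions (b) and (c) give
$$\begin{aligned}\hat G_i(b)-G_i(b)&=\langle\pi_i-\hat\pi_i,U_i\rangle+\langle\hat\nu_i-\nu_i,r_i\rangle+\big(\langle\hat z_i-z_i,V_i'\rangle-\rho\|\hat\nu_i\|_1\big)\\&\le2\alpha\rho+3\alpha\rho+\alpha\rho .\end{aligned}$$
Apply Lemma A.1 with $\eta=10\rho$. After division by $1+\eta$, every $\hat G_i(b)$ is at most $\alpha$, and the distance from $r$ is at most $20\rho$. ∎

### A.2 Proofs of Section 5

Fix an $(\epsilon,\delta)$-PAC algorithm, and let $\bar\tau$ be its worst-case expected number of queries. For instances $\omega,\omega'$, put
$$\mathcal I(\omega,\omega')=\sum_x\mathbb E_\omega[N_x]\,\mathrm{KL}_x(\omega,\omega').$$
Here $N_x$ counts the uses of query $x$, and $\mathrm{KL}_x$ is the divergence between the laws of its answer.

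**Lemma A.2.** *Let $\delta\le1/8$. Consider finitely many instances whose feasible sets are pairwise more than $2\epsilon$ apart. Let $(\omega,\omega')$ be a random pair of distinct instances such that, given $\omega'$, no value of $\omega$ has probability above $1/J$, where $J\ge1$. Then $\mathbb E\,\mathcal I(\omega,\omega')\ge\frac12\log(J/\delta)$.*

*Proof.* Let $E_\omega$ be the event that the output is within $\epsilon$ of the feasible set of $\omega$. These events are disjoint, and $\mathbb P_\omega(E_\omega)\ge1-\delta$. Averaging over the pair gives $\mathbb E\,\mathbb P_{\omega'}(E_\omega)\le\delta/J$. By Lemma B.3(iv) and Jensen's inequality,
$$\mathbb E\,\mathcal I(\omega,\omega')\ge(1-\delta)\log(J/\delta)-\log2\ge\tfrac12\log(J/\delta).\qquad∎$$

We mostly use the lemma in the following form. There are $K$ disjoint sets of queries, called *cells*. An instance labels each cell with a word from the code $\mathcal C\subseteq\{\pm1\}^k$ of Lemma B.3(iii). A label affects only the answers in its cell, with divergence at most $\kappa$ per query.

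Draw $\omega$ uniformly, and obtain $\omega'$ by giving a uniformly random cell a uniformly random different label. Then $J=K(|\mathcal C|-1)$ and $\mathbb E\,\mathcal I\le\kappa\bar\tau/K$. If all instances are pairwise more than $2\epsilon$ apart, it follows that
$$\bar\tau=\Omega\Big(\frac K\kappa\Big(k+\log\frac K\delta\Big)\Big). \tag{5}$$

To prove separation, we pick a cell where two instances have labels $\theta\ne\theta'$ and set $w=(\theta'-\theta)/2$. Then
$$\|w\|_\infty\le1,\qquad\langle\theta'-\theta,w\rangle\ge k/2. \tag{6}$$
To bound $\kappa$, we use $\mathrm{KL}\le\chi^2$. If two densities with respect to a uniform law are at least $1/2$ and differ by at most $2x$, their divergence is at most $8x^2$.

**The sink layout.** Given $k\le S/4$, make $2k$ states absorbing and call them *sinks* $(j,\pm)$, for $j=1,\dots,k$. From the other states, each joint action leads to a uniformly random sink unless stated otherwise. A *test pair* is a pair $(s,h)$ with $s$ not a sink and $h\le H/2$. There are at least $HS/6$ test pairs, and each has $T:=H-h\ge H/2$. The *sink reward* pays $\pm w_j$ at $(j,\pm)$ for every stage and joint action, so its next-stage value is $\pm Tw_j$.

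**Construction I: transitions.**

*Instances.* Take $k=\lfloor S/4\rfloor$ and $\gamma=25\epsilon$. All players always play action $0$. A cell is a query $(s,(b,0_{-i}),h)$, with $(s,h)$ a test pair and $b\neq0$. Under label $\theta$, it leads to $(j,\pm)$ with probability $(1\pm\gamma\theta_j/H)/(2k)$. Thus $K\ge HSA_\Sigma/12$ and $\kappa\le8\gamma^2/H^2$.

*Separation.* Let $\alpha\in[0,1/10]$, with $\alpha=0$ for NE-IRL. Give the deviating player $i$ of the chosen cell the sink reward. At every other state, her continuation value has absolute value at most $\gamma\le1/4$. We can therefore choose immediate rewards at these states so that, in the first instance, $Q_i=\alpha$ at the chosen cell and $Q_i=0$ elsewhere.

Give her teammates the same reward. In the zero-sum case, give one other team its negative. All remaining players get zero. This reward is feasible in the first instance.

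In the second instance, (6) shows that the gain at the chosen cell is at least $\alpha+\gamma T/(2H)\ge\alpha+\gamma/4$. The cell's transition is at $\ell_1$ distance $\gamma/H$ from uniform. Moving the reward by $D$ in supremum norm therefore changes this gain by at most $(2+\gamma)D\le3D$. Feasibility requires $D\ge\gamma/12>2\epsilon$.

By (5), $\bar\tau=\Omega(\Gamma)$ for both problems.

**Construction II: supports.** If $\pi_{\min}>1/A_\Sigma$, then $HSL/\pi_{\min}\le\Gamma$ and there is nothing to prove. Assume otherwise.

*Instances.* Make all states absorbing. An instance consists of $K=HS(A_\Sigma-n)$ bits, one for each $(s,h,i,b)$ with $b\ne0$. A one gives $b$ probability $\pi_{\min}$, and a zero gives it probability $0$. Action $0$ receives the remaining probability, which is at least $\pi_{\min}$.

*Separation.* Suppose a bit is zero in the first instance and one in the second. Give player $i$ the reward $-\mathbf 1\{a_i=b\}$ at that $(s,h)$ and zero elsewhere. Extend it to the teams as above. It is feasible in the first instance. The second requires $U_i(b)\ge U_i(0)$, and continuation values cancel in this comparison. This forces a change of at least $1/2$.

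*Information.* Draw $\omega$ uniformly among the instances with $\lfloor K/2\rfloor$ ones, and switch a random zero to obtain $\omega'$. We may take $J=K/2$. Given $\omega$, the switch occurs at any given $(s,h)$ with probability at most $2/(HS)$.

Before the switch, action $0$ of the affected player has probability $x\ge2\pi_{\min}$. The divergence per query is therefore $x\log\frac{x}{x-\pi_{\min}}\le2\pi_{\min}$. Lemma A.2 yields
$$\bar\tau\ge\frac{HS}{8\pi_{\min}}\log\frac K{2\delta}=\Omega\Big(\frac{HSL}{\pi_{\min}}\Big).$$

**Proof of Theorem 5.1.** Take the larger of the bounds from Constructions I and II. ∎

**Construction III: correlation.**

*Instances.* Arrange the joint actions in a table with rows $a_1$ and columns $a_{-1}$. Leave out at most one row and one column, and tile the rest with $B\ge A_\Pi/9$ blocks of size $2\times2$. Since $A_\Pi\ge10$, we have $B\ge2$. Let $\chi(a)=\pm1$ be the checkerboard sign.

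For $1\le k\le B/2$, form $k$ *groups* of $\lfloor B/(2k)\rfloor$ blocks each. They cover a fraction $f\in[1/4,1/2]$ of the blocks. Call the others *base blocks*. We use two versions.

- *Immediate version.* Take $k=\lfloor B/2\rfloor$ and $T=1$, and make all states absorbing. The queries at each $(s,h)$ form a cell.
- *Delayed version.* Take $k=\min\{\lfloor B/2\rfloor,\lfloor S/4\rfloor\}$ and use the sink layout. The queries at each test pair form a cell, with $T=H-h$. There, a joint action in group $j$ leads to the sink $(j,\chi(a))$.

Let $\gamma=100\alpha\epsilon\le\alpha$. In a cell with label $\theta$, the experts play only tiled joint actions, with
$$\pi(a)=\frac{1-\chi(a)\beta(a)}{4B},\qquad \beta=4\alpha\ \text{on base blocks},\qquad\beta=\gamma\theta_j/T\ \text{on group }j .$$
Outside the cells they use a fixed policy. In a cell, the row and column marginals are uniform, so $\nu_1=\chi\beta/(4B)$ and $\|\nu_1\|_1\le4\alpha$. The divergence per query is at most $8\gamma^2/T^2$.

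*Separation.* All players except player 1 get zero reward. In the chosen cell, player 1 receives $t\chi$ on the base blocks, for a number $t$ fixed below. In the immediate version, she also receives $w_j\chi$ on group $j$ in that cell. In the delayed version, she receives the sink reward instead. All her other rewards are zero.

In the chosen cell, $Q_1$ equals $t\chi$ on base blocks, $Tw_j\chi$ on group $j$, and zero outside the tiling. Thus $U_1\equiv0$, and in the first instance every gain of player 1 equals
$$\langle\nu_1,Q_1\rangle=4\alpha(1-f)t+f\gamma\langle\theta,w\rangle/k .$$
Choose $t$ so that this equals $\alpha$. Then $|t|\le3/4$. In the other cells, the gain is zero in the immediate version and at most $f\gamma\le\alpha$ in the delayed version. Outside the cells it is zero. The reward is therefore feasible in the first instance.

In the second instance, the $\pi_1$-average of the gains in the chosen cell is $\langle\nu_1,Q_1\rangle$, for any reward. For our reward it is at least $\alpha+\gamma/8$, by (6). We have $\nu_1p=0$ in the immediate version. In the delayed version, base blocks contribute nothing to $\nu_1p$, so $\|\nu_1p\|_1\le\gamma/T$. Moving the reward by $D$ therefore changes the average gain by at most $(4\alpha+\gamma)D\le5\alpha D$. Feasibility requires $D\ge\gamma/(40\alpha)>2\epsilon$.

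By (5), the two versions give
$$\bar\tau=\Omega\Big(\frac{HSA_\Pi}{\alpha^2\epsilon^2}\Big)\qquad\text{and}\qquad\bar\tau=\Omega\Big(\frac{H^3S}{\alpha^2\epsilon^2}\Big(S_\wedge+\log\frac{HS}\delta\Big)\Big).$$

**Proof of Theorem 5.2.** Part 2 follows from Constructions I and III.

For part 1, run a supposed PAC algorithm on Example 3.3 with $\gamma=0$. For some finite $t$, with probability above $1/2$ it stops within $t$ queries and returns a set within $\epsilon$ of that instance's feasible set. The probability of this event is continuous in $\gamma$, so it also exceeds $1/2$ for some $\gamma>0$. There the output is at distance at least $1-\epsilon>\epsilon$ from the target, contradicting $\delta<1/2$. ∎

### A.3 Proofs of Section 6

**Proof of Theorem 6.1.** The algorithm makes at most $2HS(N+A_\Sigma m+nm)$ queries, which gives both bounds on $\tau$. In each case below, the concentration bounds fail with total probability at most $5HSA_\Sigma e^{-\ell}=\delta$.

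*NE-IRL.* By Lemma B.3(ii), $|\sqrt{\hat\pi_i(b)}-\sqrt{\pi_i(b)}|^2\le\ell/N$ for all $(i,b)$. Unplayed actions are never observed and $\ell/N<\pi_{\min}$, so the supports coincide. The first quantity in Theorem 3.1 is at most $\sqrt{A_\Sigma\ell/N}\le\sqrt{\ell/m}$.

Condition on player $i$'s actions in Step 1. Because $\pi$ is a product, $\hat q_{i,b}$ is the empirical law of $N_{i,b}=m+N\hat\pi_i(b)$ independent draws from $q_{i,b}$. Lemma B.3(i) gives
$$e_{i,b}^2\le\frac{3(S+\ell)}{N_{i,b}},\qquad\|q-\hat q\|_1^2\le\frac{3(S+\ell)}N .$$
Since $m\ge\ell$, we have $\pi_i(b)\le2\hat\pi_i(b)+2\ell/N\le2N_{i,b}/N$. Hence
$$\sum_{i,b}(\pi_i(b)+\hat\pi_i(b))\,e_{i,b}^2\le\frac{9A_\Sigma(S+\ell)}N\le\frac{9(S+\ell)}m .$$
Theorem 3.1 applies with $\rho=3H\sqrt{(S+\ell)/m}$, which is at most $\epsilon/800$ for large $C$.

*CCE-IRL.* We verify Theorem 3.2 with $\rho=\epsilon/20$. Condition (a) follows from Lemma B.3(i). That lemma also gives
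$$\|\pi-\hat\pi\|_1\le\sqrt{3(A_\Pi+\ell)/N}.$$
The norm of $\sum_b(\pi_i-\hat\pi_i)(b)q_{i,b}$ is at most $\|\pi-\hat\pi\|_1$. It is also at most $\sqrt{3(S+\ell)/N}$, by the lemma applied to the random vectors $q_{i,a_i}$. Both bounds hold for $\hat q_{i,b}$ as well, since it is independent of Step 1. The smaller bound is at most $\sqrt{3(S_\wedge+\ell)/N}$, which proves (b).

For (c), write $\hat z_i-z_i=(\hat z_i-\hat\nu_ip)+(\hat\nu_i-\nu_i)p$. Conditionally on Step 1, Lemma B.3(i) gives, for large $C$,
$$H\|\hat z_i-\hat\nu_ip\|_1\le\frac\rho8\|\hat\nu_i\|_1\le\frac\rho8\big(\min\{\|\nu_i\|_1,\|\hat\nu_i\|_1\}+3\alpha\big).$$
For the second term, let $a^1,\dots,a^N$ be the Step 1 draws. Then
$$\hat\nu_ip=\frac1{N^2}\sum_{t\ne t'}\big(p(\cdot|a_i^t,a_{-i}^{t'})-p(\cdot|a^t)\big),$$
and each summand has mean $\nu_ip$. By Hoeffding's representation of U-statistics, the average over ordered pairs is an average of averages over $\lfloor N/2\rfloor$ disjoint pairs. Convexity and Lemma B.3(i) give
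$$\mathbb E\|(\hat\nu_i-\nu_i)p\|_1\le2/N+2\sqrt{S/\lfloor N/2\rfloor}.$$
Changing one draw changes this norm by at most $6/N$. By McDiarmid's inequality, it is $O(\sqrt{(S+\ell)/N})$ with probability at least $1-e^{-\ell}$. It is also at most $3\|\pi-\hat\pi\|_1$. It is therefore $O(\sqrt{(S_\wedge+\ell)/N})$, which is at most $\alpha\rho/(2H)$ for large $C$. This proves (c). ∎

**Proof of Remark 6.2.** Run the CCE version with $\hat\pi$ the product of the empirical marginals. Then $\nu_i=\hat\nu_i=0$ and $z_i=\hat z_i=0$, so (c) is immediate. Lemmas B.2 and B.3(ii) give $\|\pi-\hat\pi\|_1\le2\sqrt{A_\Sigma\ell/N}$. Conditions (a) and (b) follow as above with $N=m+\lceil C(A_\Sigma\ell+H^2(S+\ell))/(\alpha\epsilon)^2\rceil$. ∎

## Appendix B: Technical Lemmas

**Lemma B.1 (Prescribed conditional means).** *Let $X_i$ be independent and finitely supported. Let $g_i=g_i(X_i)$ satisfy $|g_i|\le\gamma$ and $\sum_i\mathbb Eg_i^2\le\gamma^2$. Then there is a function $F(X)$ with $|F|\le12\gamma$ such that $\mathbb E[F|X_i]-g_i$ is constant for every $i$.*

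*Proof.* Let $f_i=f_i(X_i)$ have mean zero. By Markov's inequality, the event $\sum_{j\ne i}g_j^2\le2\gamma^2$ has probability at least $1/2$. It is independent of $X_i$ and implies $\sum_jg_j^2\le3\gamma^2$. By Cauchy–Schwarz,
$$\sum_i\mathbb E|f_ig_i|\le2\,\mathbb E\Big[\mathbf 1\Big\{\sum_jg_j^2\le3\gamma^2\Big\}\sum_i|f_ig_i|\Big]\le2\sqrt3\,\gamma\,\mathbb E\Big(\sum_if_i^2\Big)^{1/2}.$$
With independent random signs $\xi_i$, Khintchine's inequality and symmetrization give
$$\mathbb E\Big(\sum_if_i^2\Big)^{1/2}\le\sqrt3\,\mathbb E\Big|\sum_i\xi_if_i\Big|\le2\sqrt3\,\mathbb E\Big|\sum_if_i\Big|.$$
The linear functional $\sum_if_i\mapsto\sum_i\mathbb E[f_ig_i]$ thus has norm at most $12\gamma$ on a subspace of $L^1$. By the Hahn–Banach theorem, it is represented by some $F$ with $|F|\le12\gamma$. Then $\mathbb E[(F-g_i)f_i]=0$ for every centered $f_i$, which is the claim. ∎

**Lemma B.2 (Stability of conditional means).** *Let $\pi,\hat\pi$ be product measures. Put $d_i=\|\sqrt{\pi_i}-\sqrt{\hat\pi_i}\|_2$ and $d^2=\sum_id_i^2$. For a function $r$ of the joint action with $|r|\le1$, let $u_i(b)=\langle\pi_{-i},r(b,\cdot)\rangle$ and $\hat u_i(b)=\langle\hat\pi_{-i},r(b,\cdot)\rangle$. Then*
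$$\|\pi-\hat\pi\|_1\le2d,\qquad\sum_i\operatorname{Var}_{\hat\pi_i}(u_i-\hat u_i)\le36d^2 .$$

*Proof.* Unmarked norms are Euclidean, and juxtaposed vectors are multiplied entrywise. Put $\phi_i=\sqrt{\pi_i}$ and $\Phi=\bigotimes_i\phi_i$, and likewise with hats. Since $\langle\phi_i,\hat\phi_i\rangle=1-d_i^2/2\in[0,1]$, any product of these numbers over distinct indices lies in $[1-d^2/2,1]$. Hence $\|\Phi-\hat\Phi\|\le d$, and Cauchy–Schwarz gives the first claim.

For the second, let $f_i$ be centered under $\hat\pi_i$, with $\sum_i\mathbb E_{\hat\pi_i}f_i^2=1$. It suffices to show that $|\sum_i\mathbb E_{\hat\pi_i}[f_i(\hat u_i-u_i)]|\le6d$.

Put $\hat v_i=f_i\hat\phi_i$, which is orthogonal to $\hat\phi_i$. Let $v_i$ be its projection orthogonal to $\phi_i$. Then
$$|\langle\hat v_i,\phi_i\rangle|\le\|\hat v_i\|d_i,\qquad|\langle v_i,\hat\phi_i\rangle|\le\|\hat v_i\|d_i,\qquad\sum_i\|\hat v_i\|d_i\le d. \tag{7}$$
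Define $W=\sum_iv_i\otimes\phi_{-i}$ and $\hat W=\sum_i\hat v_i\otimes\hat\phi_{-i}$. Each sum has orthogonal terms, so $\|W\|\le\|\hat W\|=1$.

Expand $\langle W,\hat W\rangle$. By (7), $\langle v_i,\hat v_i\rangle=\|v_i\|^2\ge(1-d^2)\|\hat v_i\|^2$, so the diagonal terms sum to at least $1-\frac32d^2$. The other terms have total absolute value at most $(\sum_i\|\hat v_i\|d_i)^2\le d^2$. Therefore $\|W-\hat W\|^2\le5d^2$.

Now $\sum_i\mathbb E_{\hat\pi_i}[f_i\hat u_i]=\langle\hat W,r\hat\Phi\rangle$. Also, $\mathbb E_{\hat\pi_i}[f_iu_i]=\langle\hat v_i,u_i\hat\phi_i\rangle$ differs from $\langle v_i,u_i\phi_i\rangle$ by at most $2\|\hat v_i\|d_i$, and the latter terms sum to $\langle W,r\Phi\rangle$. The quantity to be bounded is thus at most
$$2d+\|W-\hat W\|+\|\Phi-\hat\Phi\|\le(3+\sqrt5)\,d\le6d.\qquad∎$$

**Lemma B.3 (Standard facts).**

- *(i) The average of $k$ i.i.d. random probability vectors in $\mathbb R^D$ has expected $\ell_1$ error at most $\sqrt{D/k}$. With probability at least $1-e^{-\ell}$, its error is at most $\sqrt{3(D+\ell)/k}$.*
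- *(ii) (Okamoto's inequality.) If $\hat x$ is the mean of $N$ independent Bernoulli$(x)$ variables, then $\mathbb P(|\sqrt{\hat x}-\sqrt x|^2>\ell/N)\le2e^{-\ell}$.*
- *(iii) (Varshamov–Gilbert.) For $k\ge1$, there is $\mathcal C\subseteq\{\pm1\}^k$ with $|\mathcal C|\ge\max\{2,e^{k/8}\}$ and pairwise Hamming distances at least $k/4$.*
- *(iv) (Change of measure; see Kaufmann et al., 2016.) For every event $E$ determined by the algorithm's run, $\mathcal I(\omega,\omega')\ge\mathbb P_\omega(E)\log\frac1{\mathbb P_{\omega'}(E)}-\log2$.*

*Proof.* (i) The variance of each coordinate is at most its mean. Apply Cauchy–Schwarz, then McDiarmid's inequality with differences $2/k$.

(ii) Combine the Chernoff bound with $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$, where $\mathrm{kl}$ is the Bernoulli divergence.

(iii) Choose words greedily. By Hoeffding's inequality, each excludes at most a fraction $e^{-k/8}$ of the cube.

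(iv) Apply the chain rule and data processing to the first $t$ steps and the event $E\cap\{\tau\le t\}$. Use $\mathrm{kl}(y,x)\ge y\log(1/x)-\log2$, and let $t\to\infty$. ∎
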